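# The minimal rank of the dissipation matrix without stabilizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a stabilizable and detectable system with nonnegative quadratic cost, Schumacher showed that the least rank of a nonnegative definite dissipation matrix is the rank of the transfer matrix. Without stabilizability this is false. What is the least rank in general? We give an exact formula for every finite-dimensional time-invariant linear system and every quadratic cost, singular or indefinite, for which the dissipation inequality has a solution. We also show that if any solution represents the optimal cost, then a solution of least rank does.

## 1. Introduction

In singular linear-quadratic control, the algebraic Riccati equation is replaced by a rank minimization over the solutions of a linear matrix inequality. This was proposed by Willems [1] and justified by Schumacher [2]. Our purpose is to solve the minimization problem with no hypothesis on the uncontrollable part of the system.

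Consider the real system and cost

$$\dot x=Ax+Bu,\qquad z=\binom xu,\qquad J(z)=\int_0^\infty z'Mz, \tag{1.1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $M$ is symmetric. A prime denotes transposition, without conjugation. Put $E=(I\ \ 0)$, $G=(A\ \ B)$ and $P(s)=G-sE$. The *dissipation matrix* is

$$F(K)=M+E'KG+G'KE=M+\begin{pmatrix}A'K+KA&KB\\B'K&0\end{pmatrix}. \tag{1.2}$$

A *solution* is a real symmetric $K$ with $F(K)\ge0$. **Our only standing assumption is that a solution exists.** In the setting of [2], where $M=(C\ \ D)'(C\ \ D)$, this holds automatically with $K=0$.

Write $Y^*(s)=Y'(-s)$, and let

$$R(s)=\binom{(sI-A)^{-1}B}{I},\qquad r_0=\operatorname{rank}_{\mathbb R(s)}R^*MR. \tag{1.3}$$

In the setting of [2], $r_0$ is the rank of the transfer matrix. It is proved there, assuming stabilizability and detectability, that the least rank of $F(K)$ over the solutions is $r_0$, and that the optimal cost attains it.

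Geerts [3] extended the connection with optimal costs to a wider class of problems. For indefinite costs, solutions of rank $r_0$ have been obtained under hypotheses of stabilizability or sign-controllability type; see Clements, Anderson, Laub and Matson [4], Reis [5], and Reis, Rendel and Voigt [6]. Hughes [7] obtained them for arbitrary passive systems, and Scherer [8] studied the regular case with uncontrollable imaginary modes. In general, however, the rank $r_0$ cannot be attained, and to our knowledge the true minimum has not been determined.

We now describe it. A *chain of length $j$ at $\lambda\in\mathbb C$* is a sequence $v_0,\dots,v_{j-1}$ in $\mathbb C^{n+m}$ with

$$P(\lambda)v_0=0,\qquad P(\lambda)v_k=Ev_{k-1}\quad(0<k<j).$$

We allow $v_0=0$, so the chains form a vector space. Let $g_{ij}(\lambda)$ be the rank of the bilinear form

$$(w,v)\mapsto\sum_{k=0}^{h-1}(-1)^kw_k'Mv_{h-1-k},\qquad h=\min(i,j), \tag{1.4}$$

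where $w$ is a chain of length $i$ at $-\lambda$ and $v$ is a chain of length $j$ at $\lambda$. Thus $g_{ij}=0$ if $ij=0$. Define

$$\rho_j=g_{jj}+g_{j+1,j+1}-g_{j,j+1}-g_{j+1,j},\qquad \rho=\sup_{\lambda\in\mathbb C,\ j\ge0}\rho_j(\lambda). \tag{1.5}$$

We shall prove that the least rank is $\rho$, and that an explicit finite set of pairs $(\lambda,j)$ suffices to compute it.

Section 2 shows that $\rho$ is a lower bound. In Section 3 the bound is attained over the power series at each point of the plane. Section 4 assembles these local factorizations into a real symmetric solution, and Section 5 treats the optimal cost. The theorems are stated in Section 6.

## 2. Lower bounds from chains

We begin in a slightly more general setting. Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, let $\mathcal O=\mathbb F[[t]]$, and let $P,Q,\Phi$ be matrices over $\mathcal O$ of compatible sizes. Write

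$$\Phi\sim\Psi\quad\text{if}\quad\Phi-\Psi=SP+Q'S_1\ \text{ for some }S,S_1\text{ over }\mathcal O. \tag{2.1}$$

Put $Z_j(P)=\{v: Pv\equiv0\bmod t^j\}$, where $v$ has entries in $\mathcal O$. Let $g_{ij}$ be the rank of the $\mathbb F$-bilinear form on $Z_i(Q)\times Z_j(P)$ given by the coefficient of $t^{\min(i,j)-1}$ in $w'\Phi v$. Define $\rho_j$ by (1.5).

For the system (1.1) and a point $\lambda$, we take $t=s-\lambda$, $\mathcal O=\mathcal O_\lambda=\mathbb C[[s-\lambda]]$, $Q(s)=P(-s)$ and $\Phi=M$. We then write $\sim_\lambda$ for (2.1). Substituting $v=\sum v_kt^k$ and $w=\sum w_k(-t)^k$ shows that the two definitions of $g_{ij}$ agree. For real $\lambda$, the ranks are the same over $\mathbb R$ and $\mathbb C$. Moreover, for every complex $n\times n$ matrix $X$,

$$F(X)=M+E'XP+P^*XE\sim_\lambda M. \tag{2.2}$$

Returning to the general setting, let $H_j$ be the quotient of $Z_j(P)$ by the submodule

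$$\{v\in Z_j(P):w'\Phi v\equiv0\bmod t^j\text{ for all }w\in Z_j(Q)\},$$

and write $[v]_j$ for the class of $v$. Since $w$ may be multiplied by powers of $t$, this submodule is the right kernel of the form defining $g_{jj}$. Hence $\dim H_j=g_{jj}$, and $H_0=0$.

The inclusions $tZ_j\subset Z_{j+1}\subset Z_j$ hold for both $P$ and $Q$. They give well-defined $\mathcal O$-linear maps

$$\iota:H_{j+1}\to H_j,\quad[v]_{j+1}\mapsto[v]_j,\qquad\quad \tau:H_j\to H_{j+1},\quad[v]_j\mapsto[tv]_{j+1}.$$

Both composites are multiplication by $t$. Comparing right kernels again gives $\operatorname{rank}\iota=g_{j,j+1}$ and $\operatorname{rank}\tau=g_{j+1,j}$. Therefore

$$\rho_j=\dim(H_j/\iota H_{j+1})+\dim(H_{j+1}/\tau H_j). \tag{2.3}$$

**Lemma 1.** *Fix $j\ge0$. Let $\Psi$ be a matrix over the fraction field of $\mathcal O$ such that, for $i=j$ and $i=j+1$,*

$$w'(\Phi-\Psi)v\in t^i\mathcal O\qquad(w\in Z_i(Q),\ v\in Z_i(P)).$$

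*Then $\operatorname{rank}\Psi\ge\rho_j$. In particular, this holds for every $j$ if $\Psi\sim\Phi$.*

**Proof.** The module $L_i=\Psi Z_i(P)$ is free of rank $\operatorname{rank}\Psi$. By hypothesis, $\Psi v\mapsto[v]_i$ is a well-defined surjection of $L_i$ onto $H_i$. These maps induce surjections

$$L_j/L_{j+1}\to H_j/\iota H_{j+1},\qquad L_{j+1}/tL_j\to H_{j+1}/\tau H_j.$$

So (2.3) gives $\rho_j\le\dim L_j/tL_j=\operatorname{rank}\Psi$. ∎

In view of (2.2), we have obtained

$$\operatorname{rank}F(X)\ge\rho\qquad\text{for all }X\in\mathbb C^{n\times n}. \tag{2.4}$$

## 3. Factorization at a single point

The Smith form of $P$ over $\mathcal O$ provides a basis $(e_\mu)$ and exponents $k_\mu\in\{0,1,\dots,\infty\}$ with the following properties, where $t^\infty=0$. A row $\alpha$ belongs to the row module of $P$ exactly when $\alpha e_\mu\in t^{k_\mu}\mathcal O$ for all $\mu$, and

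$$Z_j(P)=\bigoplus_\mu t^{\max(j-k_\mu,0)}\mathcal Oe_\mu. \tag{3.1}$$

Let $f_\nu,l_\nu$ be the corresponding data for $Q$. Then

$$\Phi\sim\Psi\iff f_\nu'(\Phi-\Psi)e_\mu\in t^{\min(k_\mu,l_\nu)}\mathcal O\ \text{ for all }\mu,\nu. \tag{3.2}$$

We thus face a completion problem in which each entry is known to its own precision. The shape of (1.5) recalls Woerdeman's formula for minimal rank completions of triangular patterns [9]. The next lemma is the central step.

**Lemma 2.** *If $r$ is an integer with $r\ge\rho_j$ for all $j$, there are matrices $U,V$ over $\mathcal O$, each with $r$ rows, such that $U'V\sim\Phi$.*

**Proof.** We first construct modules $L_j$ with $L_0=\mathcal O^r$ and $tL_j\subset L_{j+1}\subset L_j$, and $\mathcal O$-linear surjections $\pi_j:L_j\to H_j$, such that

$$\iota\pi_{j+1}=\pi_j\ \text{ on }L_{j+1},\qquad\pi_{j+1}(t\ell)=\tau\pi_j\ell\quad(\ell\in L_j). \tag{3.3}$$

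Start with $\pi_0=0$. Given $\pi_j$, let $c$ and $d$ be the two summands in (2.3), and put $L_{j+1}=\pi_j^{-1}(\iota H_{j+1})$. This module contains $tL_j$ and has codimension $c$ in $L_j$. So $L_j$ has a basis $\ell_1,\dots,\ell_r$ for which $t\ell_1,\dots,t\ell_c,\ell_{c+1},\dots,\ell_r$ is a basis of $L_{j+1}$. For $i>c$, choose $h_i\in H_{j+1}$ with $\iota h_i=\pi_j\ell_i$. Define

$$\pi_{j+1}(t\ell_i)=\tau\pi_j\ell_i\quad(i\le c),\qquad\pi_{j+1}\ell_i=h_i\quad(i>c).$$

Then (3.3) holds, because $\iota\tau=t$ and $\tau\iota=t$.

It remains to make $\pi_{j+1}$ surjective. By (3.3), its image contains $\tau H_j$, and its image together with $\ker\iota$ spans $H_{j+1}$. The $d$-dimensional space $H_{j+1}/\tau H_j$ is annihilated by $t$, so the image of $\pi_{j+1}$ in it is the $\mathbb F$-span of the classes of the $h_i$. There are $r-c\ge d$ such classes. If they do not span, one of them is redundant, and some element of $\ker\iota$ has its class outside their span. Adding this element to the redundant $h_i$ enlarges the span and leaves $\iota h_i$ unchanged. After finitely many such changes, $\pi_{j+1}$ is onto.

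Next, for integers $j\le k_\mu$ and $j\le l_\nu$ respectively, put

$$\mathcal C_{\mu j}=\{\ell\in L_j:\pi_j\ell=[e_\mu]_j\},$$

$$\mathcal D_{\nu j}=\{u\in\mathcal O^r:u'\ell\equiv f_\nu'\Phi v\bmod t^j\text{ whenever }\pi_j\ell=[v]_j\}.$$

The first set is nonempty by surjectivity. For the second, note that $f_\nu\in Z_j(Q)$, so $\ell\mapsto f_\nu'\Phi v$ is a well-defined linear map $L_j\to\mathcal O/t^j\mathcal O$. Lift it to $\psi:L_j\to\mathcal O$, using that $L_j$ is free. By (3.3), $\pi_j(t^jL_0)=0$, so $\psi(t^jL_0)\subset t^j\mathcal O$. Hence $\psi(\ell)=u'\ell$ for some $u\in\mathcal O^r$.

Both families decrease with $j$, by (3.3). Each set is a coset of a submodule containing $t^j\mathcal O^r$. Such a family has nonempty intersection, even if it is infinite. Indeed, its images in each finite-dimensional space $\mathcal O^r/t^h\mathcal O^r$ stabilize, the stable images map onto one another, and a compatible sequence of their elements defines a point of the intersection.

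Choose $v_\mu\in\bigcap_j\mathcal C_{\mu j}$ and $u_\nu\in\bigcap_j\mathcal D_{\nu j}$. Then $u_\nu'v_\mu\equiv f_\nu'\Phi e_\mu\bmod t^j$ for all integers $j\le\min(k_\mu,l_\nu)$. Set $Ve_\mu=v_\mu$ and $Uf_\nu=u_\nu$, and apply (3.2). ∎

We return to (1.1), and fix from now on a solution $K_0$ and a real factorization $F(K_0)=Y_0'Y_0$. For a series $Y$ at $\lambda$, let $\bar Y$ denote the series at $\bar\lambda$ with conjugated coefficients.

Suppose that $\lambda\in i\mathbb R$. Take $\mathcal O=\mathcal O_\lambda$, except that at $\lambda=0$ we use real series. Then $Y^\dagger=\bar Y^*$ is again a series at $\lambda$, with $t^\dagger=-t$ and $P^\dagger=P^*$. If $v=t^h(v_0+tv_1+\cdots)$ and $v_0\ne0$, then

$$v^\dagger v=(-1)^ht^{2h}(\|v_0\|^2+\cdots). \tag{3.4}$$

As in [2, Lemmas 1 and 2], it follows that $\operatorname{rank}V^\dagger V=\operatorname{rank}V$. It also follows that a *unit vector* over the fraction field, meaning one with $v^\dagger v=1$, has entries in $\mathcal O$.

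If $h=0$ in (3.4), then $v^\dagger v$ has a unique square root with positive constant term. By uniqueness this root is fixed by $\dagger$, so $v$ can be normalized. The Gram–Schmidt process therefore completes any $V$ with $V^\dagger V=I$ to a square matrix over $\mathcal O$ with the same property. We call such square matrices unitary.

**Lemma 3.** *Let $\lambda\in i\mathbb R$. There is a matrix $Y$ over $\mathcal O$ with $\rho$ rows such that $Y^\dagger Y\sim_\lambda M$.*

**Proof.** The matrix $Y_0$ satisfies the relation, and zero rows may be added. So it suffices to remove one row from any $Y$ that satisfies the relation and has $p>\rho$ rows. Let $\mathcal P$ be the row module of $P$. By Lemma 2, fix $\Psi\sim M$ of rank at most $\rho$. We make two observations about every such $Y$.

(i) *There are a unit vector $b$ and an integer $h\ge0$ with $t^hb^\dagger Y\in\mathcal P$.*

Let the columns of $V$ be the $e_\mu$ with $k_\mu=\infty$. Then $(YV)^\dagger YV=V^\dagger\Psi V$, so $YV$ has rank less than $p$. Choose a unit vector $b$ with $b^\dagger YV=0$, and choose $h$ at least as large as all finite $k_\mu$.

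(ii) *For every $d\ge0$ there is a unit vector $a$ such that*

$$a^\dagger Y=\alpha+\beta,\qquad\alpha\equiv0\bmod t^{d+1},\qquad t^d\beta\in\mathcal P. \tag{3.5}$$

Put $j=2d+1$, and suppose that $YZ_j(P)\supset t^d\mathcal O^p$. Then $YV=t^dI_p$ for some $V$ with columns in $Z_j(P)$, and

$$V^\dagger\Psi V\equiv(-1)^dt^{2d}I_p\bmod t^{2d+1}.$$

This contradicts $\operatorname{rank}\Psi<p$. So the inclusion fails, and the elementary divisor theorem gives a vector $a$, which we may normalize, with $a^\dagger YZ_j(P)\subset t^{d+1}\mathcal O$. By (3.1), $a^\dagger Ye_\mu\in t^{d+1}\mathcal O$ when $k_\mu\ge j$, and $t^da^\dagger Ye_\mu\in t^{k_\mu}\mathcal O$ when $k_\mu<j$. Separating these two sets of coordinates gives (3.5).

We now lower the exponent in (i). Suppose it is $h=d+1$, and take $a,\alpha,\beta$ from (3.5). Changing the sign of $b$ if necessary, we may assume that $1-a^\dagger b$ is invertible in $\mathcal O$. Put

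$$q=(1-a^\dagger b)^{-1},\qquad c=q(b-a),\qquad Y_1=Y+c\alpha.$$

Then $a^\dagger c=-1$ and $c^\dagger c=q+q^\dagger$. Since $t^{d+1}$ divides $\alpha$ and carries $b^\dagger Y-\beta$ into $\mathcal P$, we have

$$\alpha^\dagger c^\dagger Y=q^\dagger\alpha^\dagger(b^\dagger Y-\beta-\alpha)\sim-q^\dagger\alpha^\dagger\alpha.$$

Consequently

$$Y_1^\dagger Y_1-Y^\dagger Y\sim(c^\dagger c-q-q^\dagger)\alpha^\dagger\alpha=0.$$

Also $a^\dagger Y_1=\beta$, so $Y_1$ satisfies (i) with the vector $a$ and exponent $d$.

Repeating this step, we reach $b^\dagger Y\in\mathcal P$. Complete $b$ to a unitary matrix $(b\ \ \Omega)$. Then $\Omega^\dagger Y$ satisfies the required relation and has $p-1$ rows. ∎

## 4. Construction of a rank-minimizing solution

Call $\lambda$ *uncontrollable* if $\operatorname{rank}P(\lambda)<n$. Let $\Lambda$ consist of the points for which $\lambda$ or $-\lambda$ is uncontrollable, and $\Lambda_0$ of those for which both are. These sets are finite and are closed under negation and conjugation.

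The Smith form over $\mathbb R[s]$ gives unimodular matrices $T$ and $S_0$ with

$$PT=S_0(0\ \ \Delta). \tag{4.1}$$

Here $\Delta$ is diagonal of size $n$, the roots of $\det\Delta$ are the uncontrollable points, and $n_u=\deg\det\Delta$ is the codimension of the reachable subspace.

After a unimodular change of the first $m$ columns, we may write $T=(T_0\ \ T_1\ \ T_2)$, where $T_2$ has $n$ columns, $Y_0T_0=0$, and $Y_0T_1$ has full column rank. Empty blocks are allowed. Thus

$$T^*F(K_0)T=\begin{pmatrix}0&0&0\\0&\Pi&\Pi_{12}\\0&\Pi_{21}&\Pi_{22}\end{pmatrix},\qquad\Pi=T_1^*MT_1=(Y_0T_1)^*Y_0T_1. \tag{4.2}$$

Evaluation on the imaginary axis shows that $\Pi$ is nonsingular. Its size is $r_0$, since the columns of $(T_0\ \ T_1)$ and of $R$ both span the rational kernel of $P$.

We first reduce the computation of $\rho$ to a finite one.

**Lemma 4.** *We have $\rho\ge r_0$. If $\lambda\notin\Lambda_0$ or $j\ge2n$, then $\rho_j(\lambda)\le r_0$.*

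**Proof.** Lemma 2 gives $U'V\sim_\lambda M$ with $\rho$ rows. Then $T_1^*U'VT_1=\Pi$, so $\rho\ge r_0$.

If $\lambda\notin\Lambda_0$, one of $\Delta,\Delta^*$ is invertible over $\mathcal O_\lambda$. The last block column or the last block row of (4.2) can then be replaced by zero without changing the class of $F(K_0)$. The resulting rank is $r_0$, and Lemma 1 applies.

For the remaining assertion, recall that the polynomial kernel of $P$ has a basis $\hat T$ whose column degrees, the controllability indices, sum to $n-n_u$. The minors of $\hat T^*M\hat T$ have degree at most $2(n-n_u)$. This matrix is unimodularly equivalent to $\operatorname{diag}(0,\Pi)$, so $\det\Pi$ divides a nonzero minor. Hence $\deg\det\Pi\le2(n-n_u)$.

Define $\Psi$, of rank $r_0$, by letting $T^*\Psi T$ be (4.2) with $\Pi_{22}$ replaced by $\Pi_{21}\Pi^{-1}\Pi_{12}$. Let $i\ge2n$, $v\in Z_i(P)$ and $w\in Z_i(Q)$. The last $n$ entries of $T(s)^{-1}v$ and $T(-s)^{-1}w$ are divisible by $t^{i-n_u}$. So $w'(F(K_0)-\Psi)v$ vanishes to order at least

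$$2(i-n_u)-2(n-n_u)\ge i.$$

Lemma 1 applies again. ∎

We need the polynomial case of Youla's theorem ([10]; see also [7, Lemma 2]): a nonsingular real polynomial matrix $\Pi=\Pi^*$ that is nonnegative definite on $i\mathbb R$ equals $W_0^*W_0$ for a square real polynomial matrix $W_0$. Fix such a factor.

Also put $\Sigma=T\operatorname{diag}(0,I,I)T^{-1}$. Since $P\Sigma=P$ and $Y_0\Sigma=Y_0$, the relation $U'V\sim_\lambda M$ implies $\Sigma^*U'V\Sigma\sim_\lambda M$. We may therefore assume that the factors in Lemmas 2 and 3 satisfy

$$VT_0=0,\qquad T_0^*U'=0,\qquad YT_0=0. \tag{4.3}$$

The factors at different points must now be made to agree on the columns of $T_1$. Off the axis, we use the classical device of extracting Blaschke–Potapov factors.

**Lemma 5.** *There are a real polynomial matrix $W$ with $\rho$ rows and $W^*W=\Pi$, and matrices $Y_{[\lambda]}$ over $\mathcal O_\lambda$ for $\lambda\in\Lambda\setminus i\mathbb R$, such that*

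$$Y_{[\lambda]}T_0=0,\quad Y_{[\lambda]}T_1=W,\quad Y_{[\bar\lambda]}=\overline{Y_{[\lambda]}},\quad Y_{[-\lambda]}^*Y_{[\lambda]}\sim_\lambda M. \tag{4.4}$$

**Proof.** Let $\Lambda_+$ be the part of $\Lambda$ in the open right half plane. For $\lambda\in\Lambda_+$, take $U_\lambda,V_\lambda$ with $\rho$ rows from Lemma 2, subject to (4.3). The product $(T_1^*U_\lambda')(V_\lambda T_1)=W_0^*W_0$ is nonsingular. Hence the columns of $V_\lambda T_1W_0^{-1}$, followed by a basis of $\ker T_1^*U_\lambda'$, form an invertible matrix of Laurent series. Its inverse $\Gamma_\lambda$ satisfies

$$\Gamma_\lambda V_\lambda T_1=\binom{W_0}0,\qquad T_1^*U_\lambda'\Gamma_\lambda^{-1}=(W_0^*\ \ 0). \tag{4.5}$$

Make all these choices real at real points and conjugate at conjugate points.

We seek a rational matrix $\Theta$, unitary on $i\mathbb R$, such that each $\Theta\Gamma_\lambda$ is invertible over $\mathcal O_\lambda$. Put $\beta_\lambda=(s-\lambda)/(s+\bar\lambda)$. Begin with a scalar product $\Theta$ of powers of the $\beta_\lambda$ for which no $\Theta\Gamma_\lambda$ has a pole. If $(\Theta\Gamma_\lambda)(\lambda)$ is singular, choose a constant unit vector $v$ with $\bar v'(\Theta\Gamma_\lambda)(\lambda)=0$, and multiply $\Theta$ on the left by

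$$I+(\beta_\lambda^{-1}-1)v\bar v'.$$

This creates no pole in $\Theta\Gamma_\lambda$ and lowers the order of its determinant by one. At the other points of $\Lambda_+$, the new factor is analytic and invertible. So the process terminates.

The resulting $\Theta$ equals $I$ at infinity, and it and its inverse have poles only in $\pm\Lambda_+$. The matrix $\bar\Theta$ has all the same properties. Thus $\bar\Theta\Theta^{-1}$ and its inverse have no poles in the closed right half plane. Being unitary on the axis, they have none in the left half plane either. Liouville's theorem gives $\bar\Theta=\Theta$, and hence $\Theta^*\Theta=I$.

Now set, for $\lambda\in\Lambda_+$,

$$W=\Theta\binom{W_0}0,\qquad Y_{[\lambda]}=\Theta\Gamma_\lambda V_\lambda,\qquad Y_{[-\lambda]}^*=U_\lambda'(\Theta\Gamma_\lambda)^{-1}.$$

Then $W^*W=\Pi$, and (4.4) follows from (4.3) and (4.5). The identity $W=Y_{[\lambda]}T_1$ excludes poles of $W$ in $\pm\Lambda_+$, so $W$ is polynomial. ∎

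**Lemma 6.** *Given any $W$ and $Y_{[\lambda]}$ with the properties in Lemma 5, there are a real symmetric $K$ and a real constant $Y$ with $\rho$ rows such that $F(K)=Y'Y$. Moreover, $YT_0=0$, $YT_1=W$, and the rows of $Y-Y_{[\lambda]}$ lie in the row module of $P$ over $\mathcal O_\lambda$ for each $\lambda\in\Lambda\setminus i\mathbb R$.*

**Proof.** We first extend (4.4) to all of $\Lambda$. For $\lambda=i\omega\in\Lambda$ with $\omega\ge0$, take a factor $\tilde Y$ from Lemma 3, subject to (4.3). Both $\tilde YT_1W_0^{-1}$ and $WW_0^{-1}$ satisfy $V^\dagger V=I$. Completing them to unitary matrices, we find a unitary $\Omega$ over $\mathcal O$ with $\Omega\tilde YT_1=W$. Take $Y_{[\lambda]}=\Omega\tilde Y$, and take its conjugate at $\bar\lambda$. At zero all these series are real.

By Hermite interpolation, there is a real polynomial matrix $W_2$ with $W_2\equiv Y_{[\lambda]}T_2\bmod(s-\lambda)^n$ for all $\lambda\in\Lambda$. Put

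$$Y=(0\ \ W\ \ W_2)T^{-1}.$$

By (4.1), the rows of $Y-Y_{[\lambda]}$ lie in the local row module of $P$. Hence $Y^*Y\sim_\lambda M$ for all $\lambda\in\Lambda$.

Write $\operatorname{diag}(0,\Delta)=\operatorname{diag}(\delta_1,\dots,\delta_{m+n})$. The leading $m\times m$ block of $T^*(Y^*Y-M)T$ is zero. Every other entry, in position $(\nu,\mu)$ say, is divisible by $\gcd(\delta_\mu,\delta_\nu^*)$, because the roots of this polynomial lie in $\Lambda$ and (3.2) holds there. Bézout's identity gives real polynomial matrices $S,S_1$ with

$$Y^*Y-M=SP+P^*S_1. \tag{4.6}$$

It remains to remove the dependence on $s$. Subtracting a left multiple of $P$ from $Y$ preserves the properties obtained so far. Division by $A-sI$ thus allows us to assume $Y=(C\ \ D(s))$ with $C$ constant. Since $PR=0$, (4.6) gives $(YR)^*YR=R^*MR$. So $YR=C(sI-A)^{-1}B+D(s)$ is bounded as $s\to i\infty$, and $D$ is constant as well.

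Similarly, by absorbing a term into $S$, we may assume $S_1=(X\ \ X_2(s))$ with $X$ constant. The first $n$ columns of (4.6) say that

$$S(s)(A-sI)+(G'+sE')X$$

is constant. Comparing degrees gives $S=E'X$. The upper right block then says that $(A'+sI)X_2(s)$ is constant, so $X_2=0$. By (2.2), $Y'Y=F(X)$. Since $F(X)'=F(X')$, we may take $K=(X+X')/2$. ∎

Together with (2.4), Lemmas 5 and 6 show that the least rank of $F(K)$ over the solutions is $\rho$.

## 5. Minimal rank and optimal cost

Call a trajectory $z$ *admissible* if it belongs to $L_2(0,\infty)$. This implies $x(\infty)=0$. The initial states of admissible trajectories form the stabilizable subspace $\mathcal X$, which is the sum of the reachable subspace and the stable subspace of $A$. Every trajectory starting in $\mathcal X$ remains there.

For $x_0\in\mathcal X$, let $J^+(x_0)$ be the infimum of $J$ over the admissible trajectories starting at $x_0$. Along these trajectories, for any symmetric $K$,

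$$J(z)=x_0'Kx_0+\int_0^\infty z'F(K)z. \tag{5.1}$$

Thus every solution satisfies $x_0'Kx_0\le J^+(x_0)$. We say that a symmetric matrix *represents the optimal cost* if equality holds throughout $\mathcal X$.

The next lemma is the known stabilizable case; compare [2], [3], [5]. We include a proof in the form needed here.

**Lemma 7.** *Some symmetric matrix $K^+$, not necessarily a solution, represents the optimal cost. For any such matrix, the restriction of the form $F(K^+)$ to $\mathcal X\times\mathbb R^m$ is nonnegative and has rank $r_0$.*

**Proof.** Choose admissible trajectories $z_{x_0}$ depending linearly on $x_0$. By (5.1), $J^+(x_0)-x_0'K_0x_0$ is the squared $L_2$ distance from $Y_0z_{x_0}$ to the subspace $\{Y_0z:z\text{ admissible},\ x(0)=0\}$. Hence $J^+$ is a quadratic form. Concatenation of trajectories gives

$$J^+(x(0))\le\int_0^hz'Mz+J^+(x(h)).$$

Differentiating at $h=0$ with constant input proves nonnegativity.

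Write the restricted form as $\|Y_+z\|^2$, where $Y_+$ maps $\mathcal X\times\mathbb R^m$ onto $\mathbb R^p$. Then $R^*MR=(Y_+R)^*Y_+R$, so $Y_+R$ has rank $r_0\le p$.

Fix $\sigma>0$ outside the spectrum of $A$, and let $\eta$ be a real row with $\eta Y_+R(\sigma)=0$. The Laplace transform of an admissible trajectory satisfies

$$\eta Y_+\hat z(\sigma)=\eta Y_+E'(\sigma I-A)^{-1}x_0.$$

By (5.1), $Y_+z$ can be made arbitrarily small in $L_2$, so the right side vanishes for every $x_0\in\mathcal X$. Thus $\eta Y_+$ vanishes on $\mathcal X\times\{0\}$ and on the image of $R(\sigma)$. These spaces span $\mathcal X\times\mathbb R^m$, so $\eta=0$. Hence $p\le r_0$. ∎

**Lemma 8.** *Suppose that (a) some solution represents the optimal cost, or that (b) no uncontrollable point has positive real part. Then a solution with $\operatorname{rank}F(K)=\rho$ represents the optimal cost.*

**Proof.** Take $K^+$ as in Lemma 7, choosing a solution in case (a). Let the rows of $L$ be a basis of the annihilator of $\mathcal X$. Then $\ker LE=\mathcal X\times\mathbb R^m$ and

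$$LP=(A_2-sI)LE, \tag{5.2}$$

where the eigenvalues of $A_2$ are the uncontrollable points with nonnegative real part. We claim that there is a real constant $Y_+$ with $r_0$ rows such that the forms $Y_+'Y_+$ and $F(K^+)$ agree on $\ker LE$, and

$$Y_+'Y_+\sim_\lambda M\qquad(\lambda\notin i\mathbb R). \tag{5.3}$$

In case (a), factor $F(K^+)$ and transform the rows of the factor orthogonally. By Lemma 7, this gives $F(K^+)=Y_+'Y_++(\Omega LE)'(\Omega LE)$ for some $\Omega$. At least one of $A_2\pm sI$ is invertible over $\mathcal O_\lambda$, so (5.2) gives (5.3).

In case (b), take $Y_+$ from the proof of Lemma 7. The form $F(K^+)-Y_+'Y_+$ vanishes on $\ker LE$, so it equals $\Omega LE+(\Omega LE)'$ for some $\Omega$. Now both of $A_2\pm sI$ are invertible, and (5.3) follows again.

By (5.3), $(Y_+T_0)^*Y_+T_0=0$ and $(Y_+T_1)^*Y_+T_1=\Pi$. In particular, $Y_+T_0=0$. Add zero rows to $Y_+$ until it has $\rho$ rows, and apply Lemma 6 with $W=Y_+T_1$ and $Y_{[\lambda]}=Y_+$. This yields $F(K)=Y'Y$.

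Write $Y-Y_+=(C\ \ D)$. This matrix annihilates $T_0$ and $T_1$, so $C(sI-A)^{-1}B+D=0$. Hence $D=0$, and $C$ vanishes on the reachable subspace. The poles of $C(sI-A)^{-1}$ are therefore uncontrollable points. The last assertion of Lemma 6 excludes those off the imaginary axis, so $C$ also vanishes on the stable subspace.

We conclude that $Y=Y_+$ on $\mathcal X\times\mathbb R^m$. Comparing (5.1) for $K$ and $K^+$ gives $x_0'Kx_0=J^+(x_0)$ on $\mathcal X$. The rank of $F(K)$ is $\rho$ by (2.4). ∎

## 6. Main results

The first theorem follows from (2.4) and Lemmas 4–6.

**Theorem 1.** *Let $A,B$ and $M=M'$ be real matrices for which $F(K)\ge0$ has a real symmetric solution. Then*

$$\min_{\substack{K=K'\text{ real}\\F(K)\ge0}}\operatorname{rank}F(K)=\min_{X\in\mathbb C^{n\times n}}\operatorname{rank}F(X)=\max\Big(\{r_0\}\cup\{\rho_j(\lambda):\lambda\in\Lambda_0,\ 0\le j<2n\}\Big).$$

*Here $\rho_j$ is given by (1.4)–(1.5), and $\Lambda_0$ is the set of $\lambda$ for which both $\lambda$ and $-\lambda$ are uncontrollable.*

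The set $\Lambda_0$ is empty exactly for sign-controllable systems, which include the stabilizable ones. The minimum is then $r_0$, and in particular we recover Theorem 1 of [2]. The first equality says that, once a solution exists, the requirements of reality, symmetry and nonnegativity do not raise the minimal rank.

Two examples show that the additional terms are needed. First take

$$\dot x_1=u,\quad\dot x_2=x_2,\quad\dot x_3=-x_3,\qquad z'Mz=(x_1+x_2+x_3)^2+u^2. \tag{6.1}$$

Here $r_0=1$. In the bases $(1,0,0,-1)',(0,0,1,0)'$ of $\ker P(-1)$ and $(1,0,0,1)',(0,1,0,0)'$ of $\ker P(1)$, the form $w'Mv$ has matrix $\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$. So $\rho_0(1)=2$, and the minimum is $2=\operatorname{rank}F(0)$. Direct sums make $\rho-r_0$ arbitrarily large.

Next take $n=2d+1$, $B=0$, $\dot x_i=x_{i+1}$ for $i<n$, $\dot x_n=0$, and cost $x_{d+1}^2$. Then $r_0=0$ and $\Lambda_0=\{0\}$. For $w\in Z_h(Q)$ and $v\in Z_h(P)$, the series $w'Mv$ is congruent modulo $t^h$ to $(-1)^dt^{2d}$ times the product of their first components. It follows that $\rho_j(0)=0$ for $j<n-1$, whereas $\rho_{n-1}(0)=1$. Thus no bound on the chain length that is independent of $n$ would suffice.

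The second theorem is Lemma 8 combined with Theorem 1.

**Theorem 2.** *Under the hypothesis of Theorem 1, if some solution represents the optimal cost on the stabilizable subspace, then a solution minimizing $\operatorname{rank}F(K)$ does so. Such a solution exists whenever no uncontrollable point has positive real part. On the stabilizable subspace, it dominates every other solution.*

For stabilizable systems this gives Theorem 2 of [2]. The endpoint condition $x(\infty)=0$ used there leads to the same infimum when $M\ge0$, since Lemma 7 gives the lower bound $x_0'K^+x_0$ for those trajectories too.

The condition on the right half plane cannot simply be dropped. Delete $x_3$ from (6.1). Then $\mathcal X$ is the $x_1$-axis and $J^+=x_1^2$. If $K_{11}=1$, the vector $z=(1,0,-1)'$ satisfies $z'F(K)z=0$ but $F(K)z=(0,1,0)'$. So no solution of any rank represents the optimal cost.

Finally, the local result applies to Sylvester's equation. Lin and Wimmer [11] conjectured an expression for the least rank of its residual. Ferrante and Wimmer [12] proved it under restrictions on the Jordan structure, and Shi, Zhang and Zhang [13] disproved it in general. The following formula has no such restrictions.

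**Theorem 3.** *Let $A_1,A_2,C$ be complex matrices of sizes $p\times p$, $q\times q$ and $p\times q$. Then*

$$\min_X\operatorname{rank}(C+A_1X-XA_2)=\max_{\lambda,\ j\ge0}\rho_j(\lambda).$$

*Here $\lambda$ runs over the common eigenvalues, an empty maximum is zero, and $\rho_j(\lambda)$ is formed as in Section 2 from $P=A_2-sI$, $Q=A_1'-sI$, $\Phi=C$ and $t=s-\lambda$.*

**Proof.** Since $A_1X-XA_2=Q'X-XP$, Lemma 1 gives the lower bound. Let $r$ be the maximum, and interpolate the factors of Lemma 2 modulo $(s-\lambda)^{p+q}$ at the common eigenvalues. The Smith form argument leading to (4.6) gives polynomial matrices with

$$U'V-C=SP+Q'S_1,$$

where $U,V$ have $r$ rows. Dividing $U$ by $Q$, and $V$ and then $S_1$ by $P$, we may assume that these three matrices are constant. Comparison of degrees gives $S=-S_1$. Take $X=S_1$. ∎

## 7. Conclusions

Whenever the dissipation inequality is solvable, the minimal rank of the dissipation matrix is determined by finitely many ranks of explicit bilinear forms. Any excess over the classical value comes from points $\lambda$ at which both $\lambda$ and $-\lambda$ are uncontrollable. Different points contribute through a maximum, because their local factorizations can be realized by a single matrix.

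We have constructed one minimizer and have not parametrized all of them. Our construction also relies on Smith forms and exact rank decisions. It would be useful to have a version based on orthogonal transformations, and to know whether the formula extends to descriptor systems once chains at infinity are included.

## References

[1] J.C. Willems, Least squares stationary optimal control and the algebraic Riccati equation, *IEEE Trans. Automat. Control* 16 (1971) 621–634.

[2] J.M. Schumacher, The role of the dissipation matrix in singular optimal control, *Systems Control Lett.* 2 (1983) 262–266.

[3] T. Geerts, A priori results in linear-quadratic optimal control theory, *Kybernetika* 27 (1991) 446–457.

[4] D.J. Clements, B.D.O. Anderson, A.J. Laub and J.B. Matson, Spectral factorization with imaginary-axis zeros, *Linear Algebra Appl.* 250 (1997) 225–252.

[5] T. Reis, Lur'e equations and even matrix pencils, *Linear Algebra Appl.* 434 (2011) 152–173.

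[6] T. Reis, O. Rendel and M. Voigt, The Kalman–Yakubovich–Popov inequality for differential-algebraic systems, *Linear Algebra Appl.* 485 (2015) 153–193.

[7] T.H. Hughes, A theory of passive linear systems with no assumptions, *Automatica* 86 (2017) 87–97.

[8] C.W. Scherer, The algebraic Riccati equation and inequality for systems with uncontrollable modes on the imaginary axis, *SIAM J. Matrix Anal. Appl.* 16 (1995) 1308–1327.

[9] H.J. Woerdeman, Minimal rank completions for block matrices, *Linear Algebra Appl.* 121 (1989) 105–122.

[10] D.C. Youla, On the factorization of rational matrices, *IRE Trans. Inform. Theory* 7 (1961) 172–189.

[11] M. Lin and H.K. Wimmer, The generalized Sylvester matrix equation, rank minimization and Roth's equivalence theorem, *Bull. Aust. Math. Soc.* 84 (2011) 441–443.

[12] A. Ferrante and H.K. Wimmer, Roth's similarity theorem and rank minimization in the presence of nonderogatory or semisimple eigenvalues, *Linear Multilinear Algebra* 61 (2013) 217–231.

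[13] S. Shi, J. Zhang and Y. Zhang, A 3×3 counterexample to Lin and Wimmer's rank-minimization conjecture associated with Roth's similarity theorem, arXiv:2609.07113 (2026).
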